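# Randomizing a sample with signed kernels

Claude

*Autonomous unpublished manuscript*

A Markov kernel $K$ turns independent observations from an unknown distribution $P$ into independent observations from $PK$. A kernel with negative values, such as an interpolation kernel of high order, cannot be applied to one observation at a time. We show that it can be applied to the sample as a whole. Suppose that $PK$ has a positive density and that the kernel is spread out, in the sense of three elementary bounds. Then $N$ observations from $P$ yield $n$ observations from $PK$, with small total-variation error, once $N/n$ exceeds the squared norm of $K$ on centered $L^2$ functions by a factor $1+\epsilon$. This constant is sharp, and no smoothness or dimension assumption is needed. For kernels that are not spread out we give explicit conditions. On finite spaces they are necessary for polynomially small error near an interior point. For output densities bounded above and below, and $N\ge n$, they are sufficient after a polylogarithmic increase in $N$ and a small contamination of the output. As an application, a histogram of $(1+\epsilon)n$ observations with $m\le n/\log^{11}n$ cells reproduces $n$ observations from an $\alpha$-Hölder density on $[0,1]^d$, bounded away from zero, with error $O(\sqrt n\,m^{-\alpha/d})$ for every $\alpha>0$.

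**1. Introduction** Let $\mathcal P_N$ be the experiment of $N$ independent observations from a distribution $P$ in a class $\mathcal F$. A kernel $K$ defines a second experiment $\mathcal Q_n$ with the same parameter, consisting of $n$ independent observations from $PK$. The deficiency of Le Cam (1964) is

$$
\delta(\mathcal P_N,\mathcal Q_n)=\inf_T\sup_{P\in\mathcal F}\|P^NT-(PK)^n\|,
$$

where $T$ ranges over randomizations of the sample and the norm is total variation. It vanishes when $K$ is a Markov kernel and $N=n$.

Carter (2001) used this fact to rebuild a sample from a histogram with $m$ cells. With positive interpolation kernels on the unit interval, he obtained an error of order $\sqrt n\,m^{-\alpha}$ for smoothness $\alpha$ up to $3/2$. Kernels of higher order take negative values, and Section 4 of that article leaves open how they could be used in density estimation.

Signs cause no trouble in a Gaussian experiment. An observation from $\mathcal N(\theta,I/N)$ can be converted to one from $\mathcal N(K\theta,I/n)$ whenever $N\ge\|K\|^2n$, by applying $K$ and adding noise. Our aim is to find out how much of this survives for independent observations. Not all of it can. The map $f\mapsto 2-f$ is an isometry, but a sample that visits few of the cells gives almost no indication of where $f$ is small.

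Theorem 1 shows that the Gaussian rule holds, with the same constant, for every kernel that is spread out. The sample spaces are general, and $\mathcal F$ need not be smooth, compact or estimable. Theorems 2 and 3 treat the other kernels, under the restrictions stated in Section 5. They say that a kernel can be applied to a sample essentially when it is the sum of a positive kernel and a spread-out kernel, each of suitable size. Section 6 removes the limit on $\alpha$ in Carter's bound. The price is $\epsilon n$ additional observations, and we do not claim equivalence at equal sample sizes.

The Gaussian rule is classical (Hansen and Torgersen, 1974), and Reiß (2008) used isometries to reach high smoothness in regression. For Poisson processes, Surgailis (1984) showed that the canonical lift of a contraction is exactly positive only if the contraction is itself positive. Gaussian approximations to a sample, such as those of Nussbaum (1996), Carter (2002) and Brown, Carter, Low and Zhang (2004), require smoothness or a limited number of cells. The Gaussian experiment in our proof only has to lie between $\mathcal P_N$ and $\mathcal Q_n$, and need not approximate either one.

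Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005) can subtract probabilities, at the cost of several inputs for each output. Lou, Bresler and Pananjady (2024) repair a signed kernel by rejection sampling, one observation at a time. The plan of passing to Gaussian variables and then applying a linear map appears in the reductions of Brennan and Bresler (2020), where the passage is made coordinate by coordinate and loses logarithmic factors. The main new device here is the distribution of marks in Lemma 1. It makes the passage in both directions with a loss of only $1+\epsilon$, even when no two observations share a cell.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**2. The cost of a signed kernel.** Let $\mathcal X$ and $\mathcal Y$ have countably generated $\sigma$-fields, and let $Q_0$ be a $\sigma$-finite measure on $\mathcal Y$. A signed kernel is $K(x,dy)=k(x,y)Q_0(dy)$, where $k$ is real and jointly measurable and $K(x,\mathcal Y)=1$. We assume that for each $P\in\mathcal F$,

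$$
g(y)=\int k(x,y)\,P(dx)
$$

is a strictly positive probability density. Write $Q=PK$ and

$$
\kappa(x,y)=\frac{k(x,y)}{g(y)}-1 .
$$

This function has mean zero in $x$ under $P$ and in $y$ under $Q$. Let $\rho$ be its norm as an integral operator from $L^2(Q)$ to $L^2(P)$. Equivalently,

$$
\rho^2=\sup_\phi\frac{\operatorname{Var}_P(K\phi)}{\operatorname{Var}_Q(\phi)} .
$$

The quantities $g$, $\kappa$ and $\rho$ all depend on $P$.

CONDITION A. $\rho^2n\le(1-\epsilon)N$.

CONDITION B. *Both $n$ and $N$ are at least $1/\sigma$, and for all $x$ and $y$,*

$$
|\kappa(x,y)|\le\sigma N,\qquad
\int\kappa(\cdot,y)^2\,dP\le\sigma^2N,\qquad
\int\kappa(x,\cdot)^2\,dQ\le\frac{\sigma^2N^2}{n}.
$$

This is what we mean by spread out. The first two bounds say that the kernel estimate $N^{-1}\sum_i k(X_i,y)$ of $g(y)$ has small relative error. The third says that one observation moves this estimate by less than $n$ observations from $Q$ could detect.

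THEOREM 1. *Let $0<\epsilon\le1/2$, $L\ge C\log((n+N)/\epsilon)$ and $\sigma\le c(\epsilon/L)^5$.*

(a) *If every $P\in\mathcal F$ satisfies Conditions A and B, then*

$$
\delta(\mathcal P_N,\mathcal Q_n)\le Ce^{-cL}.
$$

(b) *Suppose that $P$ satisfies Condition B and $N\le(1-\epsilon)\rho^2n$. There is a $P'$ with $|dP'/dP-1|\le\sigma$ such that $\delta(\mathcal P_N,\mathcal Q_n)\ge c\epsilon^2$ for every class containing $P$ and $P'$.*

A typical case has $n\le N=O(n)$, with the three left sides in Condition B of order at most $m$, where $1\le m\le n/\log^{11}n$. Then $\sigma^2$ can be taken of order $m/n$. For fixed $\epsilon$, the error in (a) is smaller than every power of $1/n$.

The theorem is proved in Section 4.

**3. Passing through a Gaussian experiment.** Fix $0<\eta\le1/100$ and $L\ge C\log(1/\eta)$. For a sufficiently large absolute constant $C_0$, put

$$
R=\frac{C_0L^{3/2}}{\eta},\qquad \tau=\frac{\eta^2}{3R^2L}.
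$$

Write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and $\operatorname{Poi}(\lambda)$ for the law of a Poisson process with intensity $\lambda$.

One concentration inequality will be used repeatedly. Let $H=\sum_i z_i\otimes z_i$, where the $z_i$ lie in a separable Hilbert space and $|z_i|^2\le b$. Suppose that they are independent, or are the points of a Poisson process, and that their expected number is $\nu<\infty$. Outside an event of probability $8(1+\nu)e^{-L}$,

$$
\pm(H-\mathbb EH)\preceq\eta\,\mathbb EH+\frac{3bL}{\eta}I. \tag{3.1}
$$

This follows from Theorem 7.3.1 of Tropp (2015). That theorem applies to a sum $Y$ of independent centered symmetric matrices of norm at most $b'$ with $\mathbb EY^2\preceq V$, and gives

$$
\mathbb P(\|Y\|\ge u)\le\frac{8\operatorname{tr}V}{\|V\|}
\exp\Big(-\frac{u^2/2}{\|V\|+b'u/3}\Big),
\qquad u\ge\|V\|^{1/2}+b'/3 .
$$

Conjugate $H-\mathbb EH$ by $(\mathbb EH+3bL\eta^{-2}I)^{-1/2}$. We may then take $b'=\eta^2/(3L)$, $\|V\|=b'$, $\operatorname{tr}V\le(1+\nu)b'$ and $u=\eta$. The Hilbert-space and Poisson cases follow by finite-dimensional and binomial approximation.

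The randomizations will attach a mark $(\zeta,v)$ to each observation. The first coordinate is a weight, and the second is an amount of variance to be withheld from a Gaussian noise. Set

$$
E_a(\zeta,v)=\exp(a\zeta-va^2/2).
$$

LEMMA 1. *There are a signed measure $\pi_0$ and a probability measure $\pi$ on $\mathbb R\times\{1,R^2\}$ such that*

$$
\int E_a\,d\pi_0=1+a\qquad\text{for all } a\in\mathbb C, \tag{3.2}
$$

*and, for real $a$ with $|a|\le1/R$,*

$$
\int E_a\,d|\pi-\pi_0|\le Ce^{-L/4},\qquad
\int vE_a\,d\pi\le1+3\eta. \tag{3.3}
$$

PROOF OF LEMMA 1. The single mark $(1,1)$ gives $E_a=1+a+O(a^3)$. We correct the remainder with marks that are large but rare. Let $p=\eta/R^2$. Give $\pi_0$ mass $1-p$ at $(1,1)$, and on the line $v=R^2$ give it the density

$$
w(\zeta)=(1+\zeta/R^2)\varphi_{R^2}(\zeta)-(1-p)\varphi_{R^2-1}(\zeta-1).
$$

The atom contributes $(1-p)e^{a-a^2/2}$ to (3.2), and the line contributes $1+a-(1-p)e^{a-a^2/2}$. This proves (3.2).

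Put $r=R^{-2}$ and $z=r\zeta$. For $|z|\le1/2$,

$$
\log\frac{\varphi_{R^2-1}(\zeta-1)}{\varphi_{R^2}(\zeta)}
=\frac{2z-z^2-r}{2(1-r)}-\frac12\log(1-r)
=\log(1+z)+O(|z|^3+r|z|+r^2).
$$

When $|\zeta|\le R\sqrt L$, the remainder is at most $CL^{3/2}R^{-3}\le p$. Thus $w\ge0$ on this interval, and Gaussian tail bounds give

$$
\int e^{|\zeta|/R}\,w^-(\zeta)\,d\zeta\le Ce^{-L/4}.
$$

Let $\pi$ be the normalized positive part of $\pi_0$. The first bound in (3.3) follows. For the second,

$$
\int vE_a\,d\pi_0=(1-p+\eta)e^{a-a^2/2}+R^2\big(1+a-e^{a-a^2/2}\big)\le1+\eta+C/R .
$$

Passing to $\pi$ adds at most $CR^2e^{-L/4}$. Both error terms are at most $\eta$. $\square$

If $s$ is a vector and $\Sigma\succ R^2ss^{\mathsf T}$, then for real $a$,

$$
\int\varphi_{\Sigma-vss^{\mathsf T}}\big(z-(\zeta-va)s\big)\,E_a\,d\pi_0
=(1+a)\varphi_\Sigma(z)-s\cdot\nabla\varphi_\Sigma(z). \tag{3.4}
$$

Indeed, the Fourier transform of the left side at $\xi$ is $e^{-\xi^{\mathsf T}\Sigma\xi/2}\int E_{a+i\xi\cdot s}\,d\pi_0$, and (3.2) applies.

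The next two proofs follow a Gaussian density whose covariance decreases as terms are added. This is a familiar step in martingale central limit theorems; see Bolthausen (1982). Identity (3.4) removes all the terms of order two and higher.

LEMMA 2. *Let $s:\mathcal X\to\mathbb R^J$ satisfy $|s|^2\le\tau$. There is a randomization that takes $\operatorname{Poi}(\lambda)$ to within $C(1+\lambda(\mathcal X))e^{-L/4}$ of $\mathcal N(\int s\,d\lambda,I)$, for every finite $\lambda$ with $\int ss^{\mathsf T}d\lambda\preceq(1-8\eta)I$.*

PROOF OF LEMMA 2. Give the points $X_i$ independent marks $(\zeta_i,v_i)$ from $\pi$ and independent uniform times $t_i\in[0,1]$. Define

$$
U_t=\sum_{t_i\le t}\zeta_is(X_i),\qquad
V_t=\sum_{t_i\le t}v_i\,s(X_i)s(X_i)^{\mathsf T}.
$$

If $\|V_1\|\le1-\eta$, output a draw from $\mathcal N(U_1,I-V_1)$. Otherwise output zero.

By (3.3), and (3.1) with $b=R^2\tau$,

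$$
\|V_1\|\le(1+\eta)(1+3\eta)(1-8\eta)+\eta\le1-\eta
$$

except with probability $8(1+\lambda(\mathcal X))e^{-L}$.

Let $t_*$ be the first time that $\|V_t\|>1-\eta$, or $1$ if there is none. Each jump has norm at most $R^2\tau\le\eta/2$, so $I-V_t\succeq(\eta/2)I$ up to and including time $t_*$. With $\theta=\int s\,d\lambda$, put

$$
\Phi_t(z)=\varphi_{I-V_t}\big(z-U_t-(1-t)\theta\big).
$$

For fixed $z$, the stopped process is bounded. Before $t_*$ its drift is

$$
\theta\cdot\nabla\Phi_t(z)+\iint\Big[\varphi_{I-V_t-vss^{\mathsf T}}\big(z-U_t-(1-t)\theta-\zeta s\big)-\Phi_t(z)\Big]\,d\pi\,d\lambda .
$$

With $\pi_0$ in place of $\pi$ this is zero, by (3.4) with $a=0$. The actual drift therefore has $L^1(dz)$ norm at most $C\lambda(\mathcal X)e^{-L/4}$. The same bound holds for $\mathbb E\Phi_{t_*}-\Phi_0$.

The function $\Phi_0$ is the target density. On the event $\|V_1\|\le1-\eta$, the function $\Phi_{t_*}$ is the conditional density of the output. The lemma follows. $\square$

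Reversing this construction by Bayes' rule leads from a Gaussian observation back to independent discrete ones.

LEMMA 3. *Let $u_1,\dots,u_J\in\mathbb R^J$ satisfy*

$$
|u_j|^2\le\tau,\qquad \frac{\eta}{1-\eta}\sum_ju_ju_j^{\mathsf T}\preceq(1-8\eta)I .
$$

*There is a randomization that, for every $\theta$ with $\max_j|u_j\cdot\theta|\le1/R$, takes $\mathcal N(\theta,I)$ to within $CJe^{-L/4}$ of the law of independent Bernoulli variables with means $\eta(1+u_j\cdot\theta)$.*

PROOF OF LEMMA 3. We may assume that $Je^{-L/4}$ is small. Under a reference law $\nu_0$, let $\xi=(B_j,\zeta_j,v_j)_{j\le J}$ consist of independent Bernoulli$(\eta)$ variables and independent marks from $\pi$. Put

$$
s_j=\frac{B_j-\eta}{1-\eta}\,u_j,\qquad
U=\sum_j\zeta_js_j,\qquad
V_j=\sum_{i\le j}v_is_is_i^{\mathsf T},
$$

and let $G$ be the event $\|V_J\|\le1-\eta$. Define

$$
\Gamma(z,d\xi)=\mathbf 1_G\,\frac{\varphi_{I-V_J}(z-U)}{\varphi_I(z)}\,\nu_0(d\xi),
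$$

and let $r(z)$ be its total mass. On observing $z$, draw $\xi$ from $\Gamma(z,\cdot)/r(z)$ and output $(B_j)$. If $r(z)=0$, output anything. This rule does not involve $\theta$.

Write $a_j=s_j\cdot\theta$, so that $|a_j|\le1/R$. Completing the square gives

$$
\varphi_I(z-\theta)\,\Gamma(z,d\xi)=\mathbf 1_G\,\Phi_J(z)\,\nu_\theta(d\xi), \tag{3.5}
$$

where

$$
\Phi_j(z)=\varphi_{I-V_j}\Big(z-\theta-\sum_{i\le j}(\zeta_i-v_ia_i)s_i\Big),\qquad
\frac{d\nu_\theta}{d\nu_0}=\prod_jE_{a_j}(\zeta_j,v_j).
$$

The measure $\nu_\theta$ is a product. Replacing $\pi$ by $\pi_0$ changes each factor by at most $Ce^{-L/4}$. By (3.2), the resulting signed factor has mass one, and its $B_j$-marginal is exactly the required Bernoulli law. We may therefore normalize the factors of $\nu_\theta$, at a total cost of $CJe^{-L/4}$, and the law of $(B_j)$ under $\nu_\theta$ is within $CJe^{-L/4}$ of the target.

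Under $\nu_0$, the vector $s_j$ has mean zero and covariance $\frac{\eta}{1-\eta}u_ju_j^{\mathsf T}$. Hence (3.3) gives $\mathbb E_\theta V_J\preceq(1+4\eta)(1-8\eta)I$, and (3.1) gives $\nu_\theta(G^c)\le8(1+J)e^{-L}$.

It remains to control the normalization $r(z)$. Stop $\Phi_j$ when $\|V_j\|$ first exceeds $1-\eta$. Before stopping, (3.4) shows that the integral of $\Phi_j$ against the $j$th signed factor is

$$
\mathbb E\big[(1+a_j)\Phi_{j-1}-s_j\cdot\nabla\Phi_{j-1}\big]=\Phi_{j-1},
$$

where the expectation is over $B_j\sim\text{Bernoulli}(\eta)$. Each actual step thus changes the expectation of the stopped density by at most $Ce^{-L/4}$ in $L^1$. It follows that

$$
\big\|\mathbb E_\theta[\mathbf 1_G\Phi_J]-\Phi_0\big\|_1\le CJe^{-L/4}.
$$

Integrating (3.5) over $\xi$, we obtain $\int|r(z)-1|\,\varphi_I(z-\theta)\,dz\le CJe^{-L/4}$. So division by $r(z)$ changes the joint measure (3.5) by at most this amount. The $\xi$-marginal of (3.5) is $\mathbf 1_G\nu_\theta$, which completes the proof. $\square$

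**4. Assembling the randomization.** We first treat Poisson processes. Let $S(x,y)$ and $\beta(y)$ be known real measurable functions. For an unknown intensity $\lambda$ on $\mathcal X$, define

$$
\mu(y)=\beta(y)+\int S(x,y)\,\lambda(dx),\qquad A(x,y)=\frac{S(x,y)}{\mu(y)}.
$$

We identify $\mu$ with the measure $\mu\,dQ_0$, and write $\|A\|$ for the norm of the integral operator from $L^2(\mu)$ to $L^2(\lambda)$.

LEMMA 4. *Let $0<\epsilon\le1/2$, $M\ge2$, $L\ge C\log(M/\epsilon)$ and $\sigma\le c(\epsilon/L)^5$. One randomization takes $\operatorname{Poi}(\lambda)$ to within $Ce^{-cL}$ of $\operatorname{Poi}(\mu)$ for every $\lambda$ with the following properties:*

1. *$\mu>0$, and both $\lambda$ and $\mu$ have mass at most $M$;*
2. *$\|A\|^2\le1-\epsilon$ and $|A|\le\sigma$;*
3. *$\int A(x,\cdot)^2d\mu\le\sigma^2$ for all $x$;*
4. *$\int A(\cdot,y)^2d\lambda\le\sigma^2$ for all $y$ outside a set of $\mu$-measure at most $e^{-L}$.*

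PROOF OF LEMMA 4. Use Section 3 with $\eta=\epsilon/100$, and put $b=16\sigma^2L/\eta$. The bound on $\sigma$ ensures that

$$
\sigma\le\frac{c\eta}{RL},\qquad b\le\frac{\tau^2}{16}. \tag{4.1}
$$

Call a quantity negligible if it is at most $C(M/\epsilon)^Ce^{-cL}$. By the lower bound on $L$, it suffices to show that the total error is negligible.

Split the data at random into three independent Poisson processes with intensities $\eta\lambda$, $\eta\lambda$ and $(1-2\eta)\lambda$. The first will supply candidate output points, and the second a covariance matrix. The third will decide which candidates to keep.

*Candidates.* From the first process form

$$
\hat\mu(y)=\beta(y)+\eta^{-1}\sum_iS(X_i,y).
$$

Draw $Y_1,\dots,Y_J$ from $\operatorname{Poi}(\hat\mu^+/\eta)$. The error $\hat\mu(y)/\mu(y)-1$ is a centered Poisson integral with jumps at most $\sigma/\eta$. Where the bound in property 4 holds, its variance is at most $\sigma^2/\eta$. By Bernstein's inequality and (4.1), its absolute value there exceeds $1/(2R)$ with probability at most $2e^{-L}$.

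Let $\mathcal Y_0$ be the set where the bound in property 4 holds and $|\hat\mu/\mu-1|\le1/(2R)$. Then $\mathbb E\mu(\mathcal Y_0^c)$ is negligible. So is $\mathbb E\hat\mu^+(\mathcal Y_0^c)$, by Cauchy–Schwarz, because $\mathbb E(\hat\mu/\mu)^2\le1+M/\eta$ everywhere. In the analysis we may therefore restrict the intensity of the candidates to $\mathcal Y_0$.

Put $h_j=\mu(Y_j)/\hat\mu(Y_j)-1$, so that $|h_j|\le1/R$. Keeping the candidates independently with probabilities $\eta(1+h_j)$ would produce $\operatorname{Poi}(\mu\mathbf 1_{\mathcal Y_0})$, conditionally on the first process. It is enough to generate these Bernoulli variables.

Define $\psi:\mathcal X\to\mathbb R^J$ and $\Sigma$ by

$$
\psi_j(x)=\frac{S(x,Y_j)}{\hat\mu(Y_j)},\qquad \Sigma=\int\psi\psi^{\mathsf T}d\lambda .
$$

Then $h$ equals $\int\psi\,d\lambda$ plus a known vector. Also $|\psi_j|\le2\sigma$ and $\Sigma_{jj}\le4\sigma^2$. Outside an event of negligible probability,

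$$
J\le C(M/\eta+L),\qquad \eta\|\Sigma\|\le1-\epsilon+4\eta,\qquad
\lambda\{|\psi|^2>b\}\text{ is negligible}. \tag{4.2}
$$

The first assertion is a Poisson tail bound. For the second, $\|\Sigma\|$ equals the norm of $\sum_j\psi_j\otimes\psi_j$ on $L^2(\lambda)$. The mean of this sum over the candidates is at most $\eta^{-1}(1+1/R)AA^*$, and (3.1) applies with terms of norm at most $4\sigma^2$. For the third, fix $x$. The sum $\sum_j\psi_j(x)^2$ has mean at most $2\sigma^2/\eta$, by property 3, and terms at most $4\sigma^2$. By (3.1) it exceeds $b$ with negligible probability. Now integrate over $x$ and use Markov's inequality.

*The covariance.* Condition on the first process and on candidates satisfying (4.2). Let $\tilde\psi=\psi\mathbf 1\{|\psi|^2\le b\}$ and $\tilde\Sigma=\int\tilde\psi\tilde\psi^{\mathsf T}d\lambda\preceq\Sigma$. From the second process form

$$
\hat\Sigma=\eta^{-1}\sum_i\tilde\psi(X_i)\tilde\psi(X_i)^{\mathsf T},\qquad
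W=(1+20\eta)\big(\hat\Sigma+\tfrac{\tau}{4}I\big).
$$

By (3.1) and (4.1), we have $\pm(\hat\Sigma-\tilde\Sigma)\preceq\eta\tilde\Sigma+(\tau/16)I$ except with negligible probability. On this event,

$$
W\succeq\tfrac{\tau}{4}I,\qquad
\frac{\tilde\Sigma}{1-2\eta}\preceq(1-8\eta)W, \tag{4.3}
$$

and

$$
W_{jj}\le\tau,\qquad
\frac{\eta}{1-\eta}\|W\|\le1-\epsilon+28\eta\le1-8\eta. \tag{4.4}
$$

*The selection.* Condition also on $W$. Apply Lemma 2 to the third process with

$$
s=(1-2\eta)^{-1}W^{-1/2}\tilde\psi .
$$

Its hypotheses hold by (4.3), since $|s|^2\le16b/\tau\le\tau$. Up to negligible error, the result has law $\mathcal N(W^{-1/2}\int\tilde\psi\,d\lambda,I)$. Replacing $\tilde\psi$ by $\psi$ moves the mean by at most $4\sigma(J/\tau)^{1/2}\lambda\{|\psi|^2>b\}$, which is negligible. After adding a known vector, we thus have an observation negligibly far from $\mathcal N(\theta,I)$, where $\theta=W^{-1/2}h$.

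Let $u_j$ be the $j$th column of $W^{1/2}$. Then $u_j\cdot\theta=h_j$, $|u_j|^2=W_{jj}$ and $\sum_ju_ju_j^{\mathsf T}=W$. By (4.4), Lemma 3 supplies the required Bernoulli variables. $\square$

PROOF OF THEOREM 1. (a) Use the first $N_0=\lceil\epsilon N/20\rceil$ observations to compute $\hat g=N_0^{-1}\sum_ik(X_i,\cdot)$, and put $D=\hat g/g-1$. Let $N'=(1-\epsilon/8)N$ and $n'=(1+\epsilon/8)n$. Taking a Poisson number of the other observations gives $\operatorname{Poi}(N'P)$, except with probability $e^{-c\epsilon^2N}$.

Conditionally on $\hat g$, apply Lemma 4 with

$$
\lambda=N'P,\qquad \beta=n'\hat g,\qquad S=\frac{n'}{N'}(k-\hat g).
$$

Here $\mu=n'g$ and $A=(\kappa-D)/N'$. The function $D$ is an average of $N_0$ independent centered elements of $L^2(Q)$, each of norm at most $\sigma N/\sqrt n$. The bounded differences inequality gives

$$
n\|D\|_{L^2(Q)}^2\le CL\sigma^2N/\epsilon\le\epsilon N/10
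$$

except with probability $e^{-L}$. The range of $\kappa$ is orthogonal to the constants in $L^2(P)$, so

$$
\|A\|^2\le\frac{n'}{N'}\big(\rho^2+\|D\|_{L^2(Q)}^2\big)\le1-\epsilon/2 .
$$

Condition B gives $|A|\le3\sigma$ and $\int A^2d\mu\le9\sigma^2$. It also gives $\int A^2d\lambda\le9\sigma^2$ wherever $D(y)^2\le\sigma^2N$. By Bernstein's inequality, this last bound fails at a given $y$ with probability at most $2e^{-c\epsilon\sqrt N}\le2e^{-3L}$. The exceptional set therefore has $\mu$-measure at most $e^{-L}$, except with probability $Ce^{-L}$.

Lemma 4, with $\epsilon/2$ and $3\sigma$, now produces $\operatorname{Poi}(n'Q)$ to within $Ce^{-cL}$. This process has at least $n$ points except with probability $e^{-c\epsilon^2n}$. Output $n$ of them, chosen in random order.

(b) The kernel $\kappa$ is bounded, so it has a top pair of singular functions $h\in L^2(P)$ and $\phi\in L^2(Q)$, each with mean zero and norm one. Put $u=1/(\rho\sqrt n)$. Cauchy–Schwarz and Condition B give

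$$
|uh|\le\frac{\sigma N}{\rho^2n}\le\sigma,\qquad |u\rho\phi|\le u\sigma\sqrt N\le\sigma .
$$

Let $P'=(1+uh)P$, so that $P'K=(1+u\rho\phi)Q$. The Hellinger affinity of $P^N$ and $P'^N$ is at least $\exp\{-(1-\epsilon)(1+C\sigma)/8\}$. That of the two target laws is at most $\exp\{-(1-C\sigma)/8\}$.

Randomization cannot decrease an affinity, and errors of size $\delta$ in total variation change it by at most $C\sqrt\delta$. Hence $\sqrt\delta\ge c\epsilon$. $\square$

**5. Kernels that are not spread out.** Large positive values of $k$ can be handled by moving individual observations, as in Carter (2001). The next condition describes how far that method and Lemma 4 reach together.

CONDITION C$(t,\omega)$. *We have $\rho^2n\le t$, and for all $x$ and $y$,*

$$
\kappa(x,y)\ge-t,\qquad
\int\kappa\,\mathbf 1\{\kappa>t\}\,dP\le\omega, \tag{5.1}
$$

$$
\int\min(\kappa^2,t|\kappa|)\,dP\le3t,\qquad
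n\int\min(\kappa^2,t|\kappa|)\,dQ\le t^2. \tag{5.2}
$$

At polynomial accuracy, no other randomization reaches substantially further.

THEOREM 2. *Let $\mathcal X$ and $\mathcal Y$ be finite, let $M\ge\max(n,N,C)$, and let $1/M\le\gamma\le1$. Suppose that all cell probabilities of $P$ and $Q=PK$ are at least $1/M$. Suppose also that $\mathcal F$ contains $(1-u)P+uP'$ for every distribution $P'$ and every $0\le u\le1/M$. If $\delta(\mathcal P_N,\mathcal Q_n)<M^{-60}$, then $P$ satisfies Condition C$(t,1+\gamma)$ with*

$$
t=160\gamma^{-1}N\log^2M .
$$

PROOF OF THEOREM 2. Take a randomization with error at most $M^{-60}$, and permute its inputs and outputs at random. Fix $y$ and put

$$
\Psi(X)=\frac{\mathbb P(Y_1=y\mid X_1,\dots,X_N)}{Q(y)}\in[0,M].
$$

For a nonempty $E\subset\mathcal X$, let $P'=P(\cdot\mid E)$ and $\bar\kappa=\int\kappa(\cdot,y)\,dP'$. Let $F(u)$ be the mean of $\Psi$ when the observations come from $(1-u)P+uP'$. On $[0,1/M]$,

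$$
|F(u)-1-u\bar\kappa|\le M^{-59},\qquad |F'''(u)|\le(2N)^3M .
$$

Taylor's formula at $u=M^{-20}$ and $u=2M^{-20}$ gives $F'(0)=\bar\kappa+O(M^{-16})$ and $F''(0)=O(M^{-16})$.

Now let the observations come from $P$. Differentiating the product measure gives

$$
\mathbb E[\Psi\mid X_1\in E]=F(0)+\frac{F'(0)}N,
$$

and, if $N\ge2$,

$$
\mathbb E[\Psi\mid X_1,X_2\in E]=F(0)+\frac{2F'(0)}N+\frac{F''(0)}{N(N-1)} .
$$

Let $Z$ be the number of inputs in $E$, and put $w=NP(E)$ and $\omega_E=\int_E\kappa(\cdot,y)\,dP$. Then

$$
\begin{aligned}
\mathbb E[Z\mid Y_1=y]&=w+\omega_E+O(M^{-14}),\\
\mathbb E[Z(Z-1)\mid Y_1=y]&=(1-1/N)(w^2+2w\omega_E)+O(M^{-14}).
\end{aligned} \tag{5.3}
$$

By a maximal coupling and a further random permutation, we may arrange that the outputs have law exactly $Q^n$, without affecting (5.3). Taking $E=\{x\}$ shows that

$$
\mathbb P(X_i=x,\,Y_j=y)=P(x)Q(y)\big(1+\tilde\kappa(x,y)/N\big),
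\qquad \tilde\kappa=\kappa+O(M^{-13}).
$$

These probabilities are nonnegative, so $\kappa\ge-2N$. Cauchy–Schwarz for $\sum_ih(X_i)$ and $\sum_j\phi(Y_j)$ bounds the operator norm of $\tilde\kappa$ by $\sqrt{N/n}$. Thus $\rho^2n\le2N$.

Given $Y_1=y$, the inputs have density at most $M$ with respect to $P^N$. Their relative entropy is therefore at most $\log M$, and it is at least the sum of the $N$ marginal relative entropies. Use the inequality

$$
(1+z)\log(1+z)-z\ge\tfrac13\min(z^2,|z|),\qquad z\ge-1,
$$

and repeat the argument for the outputs given $X_1=x$. This yields

$$
\int\min(\kappa^2,N|\kappa|)\,dP\le4N\log M,\qquad
n\int\min(\kappa^2,N|\kappa|)\,dQ\le4N^2\log M. \tag{5.4}
$$

Multiplying the second bound by $t/N$ proves the second part of (5.2).

Finally take $E=\{x:\kappa(x,y)>t_1\}$, where $t_1=40\gamma^{-1}N\log M$. By (5.4), $\omega_E\le4\log M$, and hence $w\le\gamma/10$. Since $Z\le1+Z(Z-1)$, the identities (5.3) imply

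$$
(1-2w)\,\omega_E\le1+O(M^{-14}).
$$

Thus $\omega_E\le1+\gamma$, which completes the proof of (5.1). The set $E$ contributes at most $2t$ to the first integral in (5.2). By (5.4), its complement contributes at most $4t_1\log M=t$. $\square$

For the converse we return to general sample spaces.

THEOREM 3. *Suppose that $0<g_*\le g\le1$ for all $P\in\mathcal F$. Let $0<\gamma\le1/2$, $t\ge\max(n,2/\gamma)$, $C\log N\le L\le n$, and*

$$
N\ge\frac{CL^{10}}{g_*\gamma^2}\,t .
$$

(a) *If every $P\in\mathcal F$ satisfies Condition C$(t,1-\gamma)$, then $\delta(\mathcal P_N,\mathcal Q_n)\le Ce^{-cL}$.*

(b) *If every $P\in\mathcal F$ satisfies Condition C$(t,1+\gamma)$, the same bound holds with the output density $g$ replaced by the density proportional to $g+3\gamma$.*

The upper bound $g\le1$ only fixes the scale of $Q_0$.

PROOF OF THEOREM 3. Write $k=k_1+k_0$, where $k_1=k\mathbf 1\{k>2t\}$. Wherever $k_1>0$ we have $\kappa>t$. Condition C$(t,\omega)$ therefore gives

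$$
\int\frac{k_1}{g}\,dP\le(1+1/t)\,\omega\le2,\qquad
\int\frac{k_1}{g}\,dQ\le\frac{2t}{n}. \tag{5.5}
$$

By the Schur test, $k_1/g$ has operator norm at most $2\sqrt{t/n}$ from $L^2(Q)$ to $L^2(P)$. The norm of $k/g$ is $\max(1,\rho)\le\sqrt{t/n}$, so that of $k_0/g$ is at most $3\sqrt{t/n}$. From (5.1) and (5.2) we also obtain

$$
\Big|\frac{k_0}{g}\Big|\le\frac{2t}{g_*},\qquad
\int\frac{k_0^2}{g^2}\,dP\le\frac{14t}{g_*},\qquad
\int\frac{k_0^2}{g^2}\,dQ\le\frac{6t^2}{g_*n}. \tag{5.6}
$$

Except with probability $e^{-cN}$, the sample supplies two independent Poisson processes with intensity $\lambda=NP/4$. By (5.5), $(8n/N)k_1$ is a sub-Markov kernel. Applying it to the first process produces a Poisson process with intensity $2n\int k_1\,dP$.

Apply Lemma 4 to the second process with $S=(8n/N)k_0$. Take $\beta=0$ in case (a) and $\beta=6n\gamma$ in case (b). In both cases (5.5) gives $\mu\ge n\gamma g$, and the mass of $\mu$ is at most $N$. It follows that

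$$
\|A\|^2\le\frac{144\,t}{\gamma N}\le\frac12 .
$$

By (5.6), the other bounds on $A$ hold with $\sigma^2=Ct/(g_*\gamma^2N)\le cL^{-10}$.

To within $Ce^{-cL}$, the union of the two outputs is a Poisson process with intensity $2ng+\beta$. It has at least $n$ points except with probability $e^{-cn}$. Output $n$ of them in random order. $\square$

Two kernels on $m>4$ cells illustrate the two parts of (5.1). Let $P$ be uniform.

For the reflection $f\mapsto2-f$ we have $\rho=1$ and $\kappa(x,x)=1-m$. The first part of (5.1) forces $t\ge m-1$.

For the sharpening $f\mapsto2f-1$ we have $\rho=2$ and $\kappa\ge-2$. However, $\int\kappa\mathbf 1\{\kappa>t\}\,dP=2-2/m$ for all $0\le t<2m-2$.

In the setting of Theorem 2, both kernels thus require $N\ge cm/\log^2M$, whatever the value of $n$. At this accuracy, the range $m\le n/\log^{11}n$ after Theorem 1 can be improved only by logarithmic factors.

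**6. Some particular kernels.**

6.1. *Interpolation on the unit cube.* Let $\mathcal F$ be a set of densities on $[0,1]^d$ that is bounded in the Hölder norm of order $\alpha>0$ and uniformly bounded away from zero. Let $\bar{\mathcal P}_N$ record the counts of $N$ observations in $m$ congruent cubes $\chi_i$. We show that for fixed $\epsilon>0$ and $N=\lceil(1+\epsilon)n\rceil$,

$$
\delta(\bar{\mathcal P}_N,\mathcal P_n)\le C_\epsilon\sqrt n\,m^{-\alpha/d}
\qquad\text{whenever } m\le n/\log^{11}n. \tag{6.1}
$$

Constants in this subsection may depend on the class. We may assume that $\epsilon\le1$ and that $m$ is large.

Group the cells into rectangular blocks with between $r$ and $2r$ cells on each side. Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\alpha$ on each block, and let $\Pi$ denote averaging over cells. Poincaré's inequality on the cells, together with equivalence of norms for polynomials, gives $\|v-\Pi v\|_2\le Cr^{-1}\|v\|_2$ on each block. For large $r$, therefore,

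$$
\|v\|_2^2\le(1+Cr^{-2})\|\Pi v\|_2^2,\qquad v\in\mathcal V. \tag{6.2}
$$

For a function $u$, let $\hat u\in\mathcal V$ be such that $\Pi\hat u$ is the orthogonal projection of $u$ onto $\Pi\mathcal V$. This linear map acts block by block and depends only on $\Pi u$. It preserves integrals and fixes $\mathcal V$. Define $k(i,\cdot)$ as the image of $m\mathbf 1_{\chi_i}$. The cell probabilities of $f$ are then sent to $g=\hat f$.

An orthonormal basis of $\Pi\mathcal V$ on a block $B$ is bounded by $C|B|^{-1/2}$, and so are its preimages in $\mathcal V$. Hence $k(i,\cdot)$ is bounded by $C/|B|$ on the block containing $\chi_i$, and it vanishes elsewhere. Comparison with a Taylor polynomial gives

$$
\|\hat f-f\|_\infty\le C(rm^{-1/d})^\alpha ,
$$

including on the blocks at the boundary. In particular $\hat f$ is bounded away from zero, and the three quantities in Condition B are $O(m)$. By (6.2),

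$$
\rho^2\le(1+Cr^{-2})\max_B\frac{\sup_Bf}{\inf_B\hat f}.
$$

Choose $r$ to be a large multiple of $\epsilon^{-1/2}$. For large $m$ we then have $\rho^2\le1+\epsilon/2$.

A random ordering turns the counts into $N$ independent cell labels. Theorem 1 turns these into $n$ observations from $\hat f$, with error smaller than every power of $1/n$. The Hellinger bound between samples from $\hat f$ and $f$ gives (6.1).

6.2. *Less noisy channels.* Let $W$ and $V$ be stochastic matrices with a common finite input set and all entries at least $1/m$. Suppose that $W$ is less noisy than $V$. By Makur and Polyanskiy (2018), this is equivalent to

$$
\chi^2(\pi'V\,\|\,\pi V)\le\chi^2(\pi'W\,\|\,\pi W)
$$

for all input distributions $\pi$ and $\pi'$. It does not imply that $V=WK$ for a Markov kernel $K$. Nevertheless, for fixed $\epsilon$ and $m\le n/\log^{11}n$, a sample of size $\lceil(1+\epsilon)n\rceil$ from $\pi W$ can be turned into a sample of size $n$ from $\pi V$. The error is smaller than every power of $1/n$, uniformly in $\pi$.

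To see this, note that $\pi W\mapsto\pi V$ extends to an affine map $F$ on the affine hull of the rows of $W$. Let $\eta$ be a small multiple of $\min(\epsilon,1)$. From $\lceil\eta n\rceil$ observations, obtain an estimate $\hat P$ within relative error $\eta$ of $P=\pi W$ in every cell. This fails with probability at most $2me^{-c\eta^3n/m}$.

Project the point mass at $x$ onto the affine hull, using the squared norm $\sum u^2/\hat P$, and apply $F$ to define $K(x,\cdot)$. Then $PK=\pi V$ and $\rho^2\le(1+\eta)/(1-\eta)$. All cell probabilities are at least $1/m$, so this norm bound makes the three quantities in Condition B at most $2m$. Theorem 1 applies to the remaining observations.

6.3. *Kernels that lose information.* Theorem 1 also says something about positive kernels. Suppose that $0<k(x,y)\le e^\gamma k(x',y)$ for all $x$, $x'$ and $y$, as for a locally private mechanism. Then both $|\kappa|$ and $\rho$ are at most $e^\gamma-1$, for every $P$.

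Fix $\gamma$ and $\epsilon$, and take $N=\lceil(1+\epsilon)(e^\gamma-1)^2n\rceil$. Condition B holds with $\sigma^2=O(1/n)$, so $\delta(\mathcal P_N,\mathcal Q_n)\to0$ over the class of all distributions on $\mathcal X$. For small $\gamma$, each input thus yields about $\gamma^{-2}$ independent outputs, however large the two sample spaces are.
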